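# Unsteerable Denoisers: When Critic Guidance Keeps Its Improvement Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic that is exact on the behavior manifold can have any gradient normal to it. Guidance with an exact tangent projector and retraction ignores this component, and so improves the true value locally. In practice, both operators are replaced by a denoising map and its Jacobian at a fixed noise level. We determine when the guarantee survives this replacement. For the population-optimal denoiser on a compact connected manifold, with values read at the nearest behavior action, it survives if and only if the behavior distribution is uniform on an isoparametric submanifold or on one of its focal manifolds. One arbitrary noise level forces this conclusion, in any codimension, and the guarantee then holds at every level. For all other smooth densities and manifolds, a critic that vanishes on the data can steer actions along the manifold by an amount of order at least $\sigma^2$. We compute the leading steering coefficient and show that Jacobian filtering does not change it.

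## 1 Introduction

Critic guidance moves an action along the gradient of a learned value function. When behavior actions lie on a manifold, the data fix only the tangential part of this gradient. RetraQ (Liu et al., 2026) addresses the problem with a frozen flow policy. It multiplies the gradient by the Jacobian $J$ of the flow's denoising map $R$, takes a step, and applies $R$.

Two results support this update. With exact geometric operators, a critic that is correct on the manifold improves the true value, whatever its normal gradient. As the noise level $\sigma$ tends to zero, $J$ and $R$ approach those operators. These results do not combine into a guarantee, because the algorithm keeps $\sigma$ fixed and the normal gradient is arbitrary. We therefore ask:

*For which behavior distributions does the denoiser at a given noise level keep the improvement guarantee?*

Symmetry is a natural guess, but a transitive symmetry group is neither necessary nor sufficient. The answer is a classical family from submanifold geometry. This paper makes three contributions.

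- **A classification from one noise level.** The guarantee holds exactly for uniform distributions on manifolds with constant principal curvatures (Theorem 1).
- **An exact projection identity.** For these distributions, and no others, denoising never changes which behavior action is nearest.
- **A steering law and a gap.** In every other case, normal gradients cause tangential motion of order at least $\sigma^2$. The leading coefficient is the same with and without the filter (Theorem 2).

Section 6 discusses earlier work, and Appendix A contains the proofs.

## 2 Preliminaries

**Behavior manifold.** We fix the context and assume the following.

- **(A1)** $\mathcal M\subset\mathbb R^D$ is a compact, connected, smooth embedded submanifold without boundary, of dimension $1\le k<D$. It lies in no affine hyperplane.
- **(A2)** The behavior distribution is $\mu=p\,\mathrm{vol}_{\mathcal M}$, with $p$ continuous and positive.

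The hyperplane condition loses nothing: the denoiser takes values in the affine hull of $\mathcal M$ and ignores directions orthogonal to it.

Write $T_a$ and $N_a$ for the tangent and normal spaces at $a$, $P_T(a)$ for the tangent projector, and $\tau$ for the reach. For $\nu\in N_a$, the shape operator on $T_a$ is defined by $\langle S_\nu\xi,\xi'\rangle=\langle\mathrm{II}(\xi,\xi'),\nu\rangle$. A normal field $\nu(t)$ along a curve $a(t)$ is *parallel* if $\dot\nu$ is tangent, in which case $\dot\nu=-S_\nu\dot a$.

If $b\in\mathcal M$ is a nearest point to $y$, then $y-b\in N_b$. The Hessian of $\frac12\|y-\cdot\|^2$ on $\mathcal M$ at $b$ is $I-S_{y-b}\succeq0$. If $b$ is unique and this Hessian is definite, the nearest-point projection $\Pi$ is smooth near $y$, with

$$\mathrm D\Pi(y)=(I-S_{y-b})^{-1}P_T(b).\tag{1}$$

**Denoising map.** Let $\rho_y(\mathrm dx)\propto e^{-\|y-x\|^2/2\sigma^2}\mu(\mathrm dx)$ be the posterior at level $\sigma$. Its mean $R(y)$ is the denoising map of the population-optimal flow. We have

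$$R=\nabla\psi,\qquad J:=\mathrm DR=\sigma^{-2}\operatorname{Cov}(\rho_y)\succ0,\qquad \psi(y)=\sigma^2\log\int e^{(y\cdot x-\|x\|^2/2)/\sigma^2}\mu(\mathrm dx).\tag{2}$$

The map $R$ is real analytic and takes values in $K=\operatorname{conv}\mathcal M$. As $s\to\infty$, the posterior $\rho_{y+sv}$ concentrates on the maximizers of $v\cdot x$ over $\mathcal M$.

**Critic-guided refinement.** For $a\in\mathcal M$ and a smooth critic $Q$, we study

$$a^+=R\bigl(a+\eta F(a)g\bigr),\qquad g=\nabla Q(a),\qquad F(a)=\phi(J(a)),\tag{3}$$

where $\phi:(0,\infty)\to(0,\infty)$ acts on eigenvalues. The choice $\phi(t)=t$ is RetraQ, and $\phi=1$ is its unfiltered ablation Raw$+R$. We write $g_T=P_T(a)g$.

## 3 Geometric Conditions for Safe Guidance

Agreement between the critic and the true value $Q^\pi$ on $\mathcal M$ says nothing about $Q^\pi$ elsewhere. We therefore judge the update by its *landing points*, the points of $\mathcal M$ nearest to $a^+$.

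**Safety.** The update is *safe* if every $a\in\mathcal M$ has a baseline $b\in\mathcal M$ with the following property. Whenever smooth functions $Q$ and $Q^\pi$ agree on $\mathcal M$, for all sufficiently small $\eta>0$ some landing point $b'$ satisfies $Q^\pi(b')\ge Q^\pi(b)$.

**Steering.** A critic that vanishes on $\mathcal M$ can have any gradient $g\in N_a$ (Liu et al., 2026, Proposition 1). The update is *unsteerable* if every $a\in\mathcal M$ has a point $b\in\mathcal M$ such that, for each $g\in N_a$, $b$ is a landing point for all sufficiently small $\eta>0$.

Neither definition requires $b=a$. The denoiser may have an offset of its own, of any size.

**Constant principal curvatures.** The manifold has *constant principal curvatures* if the eigenvalues of $S_{\nu(t)}$ are constant for every parallel normal field along every curve. Such manifolds are exactly the isoparametric submanifolds and their focal manifolds (Heintze et al., 1991). We call $\mu$ *isoparametric* if $\mathcal M$ has this property and $p$ is constant.

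**Theorem 1 (Rigidity at one noise level).** *Assume (A1)–(A2), and fix any $\sigma>0$ and any $\phi$. The following are equivalent.*

1. *The update (3) is safe.*
2. *The update (3) is unsteerable.*
3. *$R$ preserves normal spaces: $R(a+N_a)\subset a+N_a$ for all $a\in\mathcal M$.*
4. *$\mu$ is isoparametric.*
5. *At every noise level and for every $y\in\mathbb R^D$, each point of $\mathcal M$ nearest to $y$ is also nearest to $R(y)$.*

*In this case one can take $b=a$, and the improvement is strict whenever $g_T\ne0$.*

Since $\sigma$ is fixed, small-noise expansions cannot prove necessity. We instead continue the hypothesis analytically to very long normal steps. Their asymptotics show that $\det S_\nu$ changes only by a scalar factor under parallel transport. Each radius of curvature then solves a fixed analytic equation with finitely many roots, so it cannot vary.

## 4 Steering at Small Noise

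We next measure how the guarantee fails. For a function $f(a,\nu)$ on the normal bundle, let $\nabla^hf\in T_a$ be its gradient in $a$ when $\nu$ is transported in parallel. Define

$$\Lambda_an=S_n\nabla\log p(a)+\tfrac12\nabla^h\operatorname{tr}S_n,\qquad n\in N_a.\tag{4}$$

Fix $0<r<\tau$. For small $\sigma$, the largest steering caused by a normal gradient and a step of length at most $r$ is

$$\mathrm{St}_\sigma=\sup\bigl\{\|\Pi R(a+v)-\Pi R(a)\|:\ a\in\mathcal M,\ v\in F(a)N_a,\ \|v\|\le r\bigr\}.$$

**Theorem 2 (Steering law and gap).** *Assume (A1)–(A2) with $p$ smooth. Let $F=J^m$ for a fixed integer $m\ge0$, and let $\sigma\to0$.*

*(a) For $g=g_T+n$ with $n\in N_a$,*

$$\frac{\mathrm d}{\mathrm d\eta}\Pi(a^+)\Big|_{\eta=0}=g_T+\sigma^2\Lambda_an+O\bigl(\sigma^2\|g_T\|+\sigma^4\|n\|\bigr).$$

*(b) If $m=0$, then $\mathrm{St}_\sigma=O(\sigma^2)$. If $m\ge1$ and $\Lambda\not\equiv0$, then $\liminf\mathrm{St}_\sigma>0$.*

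*(c) Either $\mu$ is isoparametric and $\mathrm{St}_\sigma=0$, or $\liminf\sigma^{-2}\mathrm{St}_\sigma>0$.*

**Effect of the filter.** The coefficient in (a) does not depend on $m$. Filtering shrinks a normal gradient to size $O(\sigma^2)$, but what remains contains the whole leading steering term. Where $\Lambda_a\neq0$, a normal error of order $\sigma^{-2}\|g_T\|$ can therefore reverse the first-order improvement.

**Effect of calibration.** Part (b) compares steps of equal length, so the filtered update uses $\eta\|n\|$ of order $\sigma^{-2}$. This regime arises when $\eta$ is calibrated to a target displacement and the tangential signal is very weak. The calibration then turns extrapolation error into motion along the manifold that persists as $\sigma\to0$.

**A second noise level.** Richardson extrapolation removes the term in (a). By Eq. (8) below, $2J_\sigma(a)-J_{\sqrt2\sigma}(a)=P_T(a)+O(\sigma^4)$. Using this matrix as the filter reduces the normal contribution to $O(\sigma^4\|n\|)$, at the cost of one more Jacobian–vector product.

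## 5 Examples

**Common action spaces are safe under uniform behavior.** Orbits of isotropy representations of symmetric spaces have constant principal curvatures. They include products of spheres, $SO(n)$, connected Stiefel manifolds, and Grassmannians represented by projectors.

**Symmetry is not necessary.** The isoparametric hypersurfaces of Ferus et al. (1981) include inhomogeneous examples, and Theorem 1 applies to them.

**Symmetry is not sufficient.** For a uniform closed curve, $\Lambda\equiv0$ means that the curvature vector is parallel, so the curve is a circle. Hence the homogeneous curve $(\cos t,\sin t,\cos2t,\sin2t)$ is steerable. So is every circle with a nonconstant density.

## 6 Related Work

**Optimization through denoising.** Kharitenko et al. (2026) introduced the filter–step–denoise iteration and bounded the errors of both operators by $O(\sigma|\log\sigma|^3)$. Liu et al. (2026) obtained $O(\sigma^2)$ and proved the improvement guarantee for exact operators. Rawal (2026) expands the tangential denoising target after averaging over normal fibers. Theorem 2 uses the same kind of Laplace expansion, but keeps the dependence on the normal vector. Huang et al. (2026) show that the transposed Jacobian of the complete flow map removes normal gradients exactly. That filter requires the full transport to the data.

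**Exact invariance.** For orthogonally invariant matrix priors, the posterior mean keeps the singular vectors of the observation, as in the theory of the matrix Fisher distribution (Khatri and Mardia, 1977). Höppe et al. (2026) show that the ideal flow preserves the Voronoi cells of finite data sets with suitable reflection symmetries. Both are sufficient conditions based on symmetry. We know of no earlier necessary and sufficient condition on manifolds.

**Heat flow and isoparametric geometry.** Magnanini and Sakaguchi (2002) characterize balls by a stationary isothermic surface. Savo (2018) characterizes isoparametric tubes by constant boundary heat flow, and proves sufficiency by averaging over leaves, as we do. These results impose a condition on a hypersurface at all times. Statement 3 of Theorem 1 concerns the heat flow of $\mu$ at a single time, with unknown density and in any codimension.

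## 7 Conclusion

At a positive noise level, the ideal denoiser keeps the improvement guarantee of exact geometric guidance precisely for isoparametric behavior. Otherwise, unidentified critic gradients move the action along the manifold, and Jacobian filtering leaves the leading coefficient of this motion unchanged.

**Limitations and future work.** The results concern the population denoiser and one refinement step from a point of $\mathcal M$. They evaluate the true value at the landing point, and give no numerical error bound for a trained flow. We do not classify disconnected or noncompact supports. A quantitative version of Theorem 1 at a fixed noise level remains open.

## A Theoretical Results

Sections A.1–A.3 prove necessity in Theorem 1, Section A.4 proves sufficiency, and Section A.5 proves Theorem 2.

**Setting.** In Sections A.1–A.3 we rescale so that $\sigma=1$. A vector $\nu\in N_b$ *exposes* $b$ if $S_\nu\prec0$ and $\nu\cdot(x-b)<0$ for all $x\in\mathcal M\setminus\{b\}$.

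Exposing pairs $(b,\nu)$ form an open subset of the normal bundle, because a unique nondegenerate maximum is stable under small perturbations. At least one such pair exists: a point $b$ farthest from the origin satisfies $b\cdot(x-b)\le-\frac12\|x-b\|^2$ on $\mathcal M$.

### A.1 Transport along the Manifold

**Lemma 3.** *Let $a(t)$ and $b(t)$, $t\in[0,1]$, be smooth curves in $\mathcal M$ such that*

$$N_{a(t)}=N_{b(t)}=:N_t,\qquad R(a(t)+N_t)\subset b(t)+N_t.$$

*Let $\nu(t)$ be parallel along $b(t)$, and let $\omega_t>0$ be the density of $\rho_{a(t)}$ at $b(t)$.*

*(i) The field $R(a(t)+\nu(t))-b(t)$ is parallel.*

*(ii) If $\nu(0)$ exposes $b(0)$, then $\nu(t)$ exposes $b(t)$ for all $t$. Moreover, $\omega_t^{-2}\det S_{\nu(t)}$ is constant, with shape operators taken at $b(t)$.*

*Proof.* For $\nu\in N_t$, put

$$G_t(\nu)=\log\int e^{\nu\cdot(x-b(t))}\rho_{a(t)}(\mathrm dx)=\psi(a+\nu)-\psi(a)-\nu\cdot b.$$

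Along a parallel field,

$$\frac{\mathrm d}{\mathrm dt}G_t(\nu(t))=\bigl(R(a+\nu)-R(a)\bigr)\cdot\dot a+\bigl(R(a+\nu)-b\bigr)\cdot\dot\nu-\nu\cdot\dot b=0,$$

since each term pairs a normal vector with a tangent vector. Parallel transport is a linear isometry, so it also preserves the gradient of $G_t$ on $N_t$. This gradient is $R(a+\nu)-b$, which proves (i).

For (ii), let $h_t(x)=\nu(t)\cdot(x-b(t))$. Whenever $\nu(t)$ exposes $b(t)$, Laplace's method gives

$$\lim_{s\to\infty}s^{k/2}\int e^{sh_t}\,\mathrm d\rho_{a(t)}=\frac{(2\pi)^{k/2}\,\omega_t}{\sqrt{\det(-S_{\nu(t)})}}.\tag{5}$$

The integral equals $e^{G_t(s\nu(t))}$. Hence the left side has the same value $c\in(0,\infty)$ for every $t\in[0,1]$.

Suppose exposure fails at some time. By openness there is a first such time $t_*>0$. Before it, $\det(-S_{\nu(t)})=(2\pi)^k\omega_t^2/c^2$. This identity persists at $t_*$ by continuity, so $S_{\nu(t_*)}\prec0$. Also $h_{t_*}\le0$.

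Exposure can therefore fail only through a second zero $x'\ne b(t_*)$ of $h_{t_*}$. A small neighborhood of $b(t_*)$ already contributes $c$ to the limit in (5). Since $x'$ is a maximum, $h_{t_*}(x)\ge-C\|x-x'\|^2$ near $x'$, so a disjoint neighborhood of $x'$ contributes a further positive amount. This is a contradiction. Thus (5) holds for all $t$, which proves (ii). ∎

### A.2 What Preservation of Normal Spaces Determines

Suppose $R$ preserves normal spaces, and write $\Phi(\nu)=R(a+\nu)-a\in N_a$ for $\nu\in N_a$. The symmetric matrix $J(a+\nu)$ preserves $N_a$, and hence also $T_a$. Differentiate $R(a+\nu)=a+\Phi(\nu)$ along a curve with $\nu$ parallel, and take tangential parts. This gives

$$J(a+\nu)|_{T_a}\,(I-S_\nu)=I-S_{\Phi(\nu)}.\tag{6}$$

**Proposition 4.** *If $R$ preserves normal spaces at one noise level, then $\mu$ is isoparametric.*

*Proof.* *Step 1: three identities.* All three matrices in (6) are symmetric, so they commute. Consequently,

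- $S_{\Phi(\nu)}$ commutes with $S_\nu$;
- if $S_\nu\xi=\xi$, then $S_{\Phi(\nu)}\xi=\xi$.

Lemma 3 applies to every curve, with $b(t)=a(t)$. Since $\mathcal M$ is connected, every point has an exposing vector, and hence an open set of them.

Along a curve $a(t)$, identify the normal spaces with $N=N_{a(0)}$ by parallel transport. Write $S^t_\zeta$ for the shape operator at $a(t)$. By Lemma 3(i), the map $\Phi:N\to N$ does not depend on $t$. By Lemma 3(ii),

$$\det S^t_\zeta=(\omega_t/\omega_0)^2\det S^0_\zeta\tag{7}$$

on an open set of $\zeta$. Both sides are polynomials, so (7) holds on all of $N$.

*Step 2: generic normal vectors.* Let $\mathcal O$ be the set of pairs $(a,\nu)$ at which $\det S_\nu\ne0$ and the number of distinct eigenvalues of $S_\nu$ is locally constant in the normal bundle. This number is bounded and lower semicontinuous, and $\det S_\nu$ is a nonzero polynomial on each fiber. So $\mathcal O$ is open and dense.

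On $\mathcal O$, the distinct eigenvalues $\lambda_i$ and their spectral projectors $P_i$ are smooth, with locally constant multiplicities $d_i$. Differentiate $S_\nu P_i=\lambda_iP_i$ in a fiber direction $\zeta$ and multiply on the left by $P_i$. This gives

$$P_iS_\zeta P_i=\ell_i(\zeta)P_i,\qquad \ell_i(\zeta):=\partial_\zeta\lambda_i .$$

Each $\ell_i$ is linear, and $\ell_i(\nu)=\lambda_i$. If $S_\zeta$ commutes with $S_\nu$, it follows that $S_\zeta=\sum_i\ell_i(\zeta)P_i$.

*Step 3: factorization.* Take $(a(0),\nu)\in\mathcal O$ and a short curve along which the transported pair stays in $\mathcal O$. The subspace

$$\Sigma=\operatorname{span}\bigl(\{\nu\}\cup\{\Phi(s\nu):s\ne0\}\bigr)\subset N$$

does not depend on $t$. By Step 1, $S^t_\zeta$ commutes with $S^t_\nu$ for every $\zeta\in\Sigma$. On $\Sigma$, Eq. (7) therefore reads

$$\prod_i(\ell_i^t)^{d_i}=(\omega_t/\omega_0)^2\prod_i(\ell_i^0)^{d_i}.$$

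Consider the linear form $\ell_i^t/\lambda_i(t)$ on $\Sigma$, which takes the value $1$ at $\nu$. By unique factorization, it is one of the finitely many forms $\ell_j^0/\lambda_j(0)$. It is continuous in $t$, so it equals a fixed form $\hat\ell_i$.

*Step 4: the eigenvalues are constant.* Let $s=1/\lambda_i(t)$. Then $S^t_{s\nu}$ is the identity on the range of $P_i$. By Step 1, so is $S^t_{\Phi(s\nu)}$. Thus $\ell_i^t(\Phi(s\nu))=1$, that is,

$$\hat\ell_i(\Phi(s\nu))=s.$$

As a function of $s\in\mathbb R$, the left side is bounded, real analytic, and independent of $t$. The equation therefore has finitely many roots, and the continuous function $\lambda_i(t)$ is constant.

It follows that $\nabla^h\operatorname{tr}S_\nu^j=0$ on $\mathcal O$ for every $j$. By density this holds everywhere, so $\mathcal M$ has constant principal curvatures.

*Step 5: the density.* By (7), the function

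$$\omega(a)=p(a)\Big/\int e^{-\|a-x\|^2/2}\mu(\mathrm dx)$$

is now constant on $\mathcal M$. The logarithm of the denominator has gradient $R(a)-a\in N_a$, so the denominator is constant on $\mathcal M$. Hence $p$ is constant. ∎

### A.3 From Unsteerability to Normal Spaces

**Proposition 5.** *If the update (3) is unsteerable, then $R$ preserves normal spaces.*

*Proof.* Fix $a$, and let $b$ be the point given by unsteerability. Put $L=F(a)N_a$, a subspace of dimension $D-k$.

*Step 1: the landing map is a covering.* Let $C_b$ be the set of points for which $b$ is a nearest point of $\mathcal M$. It is a closed convex subset of $b+N_b$. For each $v\in L$, we have $R(a+\eta v)\in C_b$ for small $\eta\ge0$. Analyticity in $\eta$ and a dimension count give

$$R(a+L)\subset b+N_b,\qquad J(a)L=N_b.$$

Thus curves in $C_b$ leave $R(a)$ in every direction of $N_b$. No hyperplane of $b+N_b$ can support $C_b$ at $R(a)$, so $R(a)$ is interior to $C_b$ within $b+N_b$. In particular, $b+(1+\delta)(R(a)-b)\in C_b$ for some $\delta>0$. Expanding the squares,

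$$\|R(a)-x\|^2-\|R(a)-b\|^2\ge\frac{\delta}{1+\delta}\|x-b\|^2\qquad(x\in\mathcal M).$$

So $\Pi$ is smooth near $R(a)$, and $a\mapsto b$ is the smooth map $\beta=\Pi\circ R|_{\mathcal M}$.

Suppose $\xi\in T_a$ and $\mathrm D\beta(a)\xi=0$. By (1), $J(a)\xi\in N_b=J(a)L$, so $\xi=F(a)n$ for some $n\in N_a$. Then $0=n\cdot\xi=n\cdot F(a)n$, which forces $\xi=0$. Hence $\beta$ is a local diffeomorphism of a compact connected manifold, and therefore a covering map.

*Step 2: if $b$ has an exposing vector, then $N_a=L=N_b$.* Since $N_b=J(a)L$ and $J(a)\succ0$, we have $\mathbb R^D=N_b\oplus L^\perp$. Moreover, every linear functional on $N_b$ is represented by a vector of $L$. Let $\pi$ be the affine projection onto $b+N_b$ along $L^\perp$, and let $K'=K\cap(b+N_b)$. For $v\in L$ and $x\in\mathcal M$,

$$v\cdot\pi(x)=v\cdot x\le\lim_{s\to\infty}v\cdot R(a+sv)\le\max_{z\in K'}v\cdot z.$$

By convex separation, $\pi(\mathcal M)\subset K'$.

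If $\nu$ exposes $b$, the function $x\mapsto\nu\cdot\pi(x)$ on $\mathcal M$ is therefore maximal at $b$. Hence $\nu\perp\mathrm D\pi(T_b)$. The exposing vectors span $N_b$, so $\mathrm D\pi(T_b)=0$. This means $T_b\subset L^\perp$, and so $L=N_b$ by dimension.

Now $J(a)L=L$, so $L$ is spanned by eigenvectors of $J(a)$. Therefore $N_a=F(a)^{-1}L=L$.

*Step 3: every point has an exposing vector.* The set $E$ of such points is open and nonempty. If $E\ne\mathcal M$, there is a smooth curve with $b(t)\in E$ for $t<1$ and $b(1)\notin E$. Lift it through $\beta$ to a curve $a(t)$. The hypotheses of Lemma 3 hold for $t<1$ by Steps 1 and 2, and at $t=1$ by continuity. The lemma gives $b(1)\in E$, a contradiction.

*Step 4: conclusion.* For every $a$ we now have $R(a+N_a)\subset\beta(a)+N_a$. Choose $\nu$ exposing $a$. Then $R(a+s\nu)\to a$ as $s\to\infty$, so $a\in\beta(a)+N_a$. Hence $\beta(a)+N_a=a+N_a$. ∎

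### A.4 Isoparametric Distributions Are Safe

We use three published results. In (F1) and (F2), $\mathcal M$ is compact and connected, with constant principal curvatures.

- **(F1)** (Heintze et al., 1991; Terng, 1985.) After a translation, there is a compact connected submanifold $X$ of a sphere about the origin with the following properties.
  - $X$ has constant principal curvatures, and each of its normal vectors extends to a global parallel normal field $\xi:X\to\mathbb R^D$. The position vector is one such field.
  - Each such $\xi$ is a submersion onto an embedded submanifold $\xi(X)$, and $\mathcal M=\zeta(X)$ for one such field $\zeta$.
  - The images with $\|\xi\|=1$ are the leaves of a singular Riemannian foliation of the unit sphere.
- **(F2)** (Hsiang et al., 1988.) $\mathcal M$ is taut. In particular, every Morse function of the form $\|z-\cdot\|^2$ on $\mathcal M$ has exactly one local minimum.
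- **(F3)** (Lytchak and Radeschi, 2018.) For a singular Riemannian foliation of a round sphere with compact leaves, let $\mathrm{Av}$ denote averaging over the leaves. It is the $L^2$-orthogonal projection onto functions constant on leaves, and it preserves the homogeneous polynomials of each degree.

**Proposition 6.** *If $\mu$ is isoparametric, then statements 3 and 5 of Theorem 1 hold at every noise level.*

*Proof.* *Step 1: moments are constant on leaves.* For a parallel field $\xi$ on $X$, let $\mu_\xi$ be the image under $\xi$ of the normalized volume of $X$. The differential of $\xi$ is $-S^X_\xi$, where $S^X$ is the shape operator of $X$. It has constant eigenvalues, and is invertible for a dense set of $\xi$. For these $\xi$, the measure $\mu_\xi$ is the normalized volume of $\xi(X)$.

Take such a field with $\|\xi\|=1$. On the unit sphere, define

$$m_j(y)=\int(y\cdot x)^j\mu_\xi(\mathrm dx),\qquad \mathcal T_jf(x)=\int(x\cdot y)^jf(y)\,\mathrm dy.$$

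By (F3), $\mathrm{Av}$ is self-adjoint and preserves degrees, so it preserves each space of spherical harmonics. By the Funk–Hecke formula, $\mathcal T_j$ is a scalar on each of these spaces. The two operators therefore commute. For $f=m_j-\mathrm{Av}\,m_j$,

$$\int f^2\,\mathrm dy=\int fm_j\,\mathrm dy=\int\mathcal T_jf\,\mathrm d\mu_\xi=(\mathrm{Av}\,\mathcal T_jf)|_{\xi(X)}=(\mathcal T_j\,\mathrm{Av}f)|_{\xi(X)}=0.$$

So $m_j$ is constant on leaves. By scaling and continuity, for all parallel fields $\xi$ and $\xi'$, the moment $m_j$ of $\mu_\xi$ is constant on $\xi'(X)$.

*Step 2: normal spaces.* Let $\psi$ and $R$ be defined by (2) for the measure $\mu_\zeta$. Since $\|x\|$ is constant on $\mathcal M$, expanding the exponential shows that $\psi\circ\xi$ is constant for each parallel field $\xi$. Thus $R(\xi(x))\perp S^X_\xi T_xX$. By density of the invertible $S^X_\xi$,

$$R(N_xX)\subset N_xX\qquad(x\in X).$$

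Let $a\in\mathcal M$ and $y\in a+N_a$. This affine space equals $N_a$, because $\mathcal M$ lies in a sphere about the origin. Choose $x$ maximizing $y\cdot x$ on the compact fiber $\zeta^{-1}(a)$. We have

$$T_xX=\ker S^X_\zeta\oplus\operatorname{im}S^X_\zeta=T_x\bigl(\zeta^{-1}(a)\bigr)\oplus T_a,$$

and $y$ is orthogonal to both summands. Therefore $y\in N_xX$, and $R(y)\in N_xX\subset N_a$.

The measure $\mu_\zeta$ has a smooth positive density on $\mathcal M$, since $\zeta$ is a proper surjective submersion. By Proposition 4 it is uniform, so $\mu_\zeta=\mu$. This proves statement 3 at every level.

*Step 3: nearest points.* A nondegenerate local minimum of $\|z-\cdot\|^2$ on $\mathcal M$ is global. Otherwise a small generic perturbation of $z$ would give a Morse function with two local minima, contradicting (F2).

Let $a$ be nearest to $y=a+\nu$, and let $0<\theta<1$. Then $I-S_{\theta\nu}\succ0$. By (6), $I-S_{\Phi(\theta\nu)}$ is a product of commuting positive definite matrices, so it is positive definite. Thus $a$ is a nondegenerate local minimum of the squared distance from $R(a+\theta\nu)$, and hence a nearest point. Letting $\theta\to1$ proves statement 5. ∎

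*Proof of Theorem 1.* Propositions 5, 4, and 6 give $2\Rightarrow3\Rightarrow4\Rightarrow5$.

For $1\Rightarrow2$, let $b$ be the baseline of $a$. Choose a smooth $Q^\pi$ with a unique maximum at $b$ and with $\nabla Q^\pi(a)=0$. Given $n\in N_a$, put

$$Q(x)=Q^\pi(x)+\chi(x)\,n\cdot(x-\Pi(x)),$$

where $\chi$ is a smooth cutoff with small support that equals $1$ near $a$. Then $Q=Q^\pi$ on $\mathcal M$ and $g=n$. The landing point supplied by safety must be $b$.

For $5\Rightarrow1$, statement 5 gives $R(a+\nu)\in a+N_a$ for small $\nu\in N_a$. So $J(a)$ and $F(a)$ preserve $N_a$ and $T_a$. It also shows that $b'=\Pi(a+\eta F(a)g)$ is a landing point for small $\eta$. If $g_T=0$, then $b'=a$. Otherwise $g_T$ is the tangential gradient of $Q^\pi$ at $a$, and

$$Q^\pi(b')=Q^\pi(a)+\eta\,g_T\cdot F(a)g_T+O(\eta^2)>Q^\pi(a)$$

for all sufficiently small $\eta>0$. ∎

### A.5 Proof of Theorem 2

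*Step 1: expansion.* Let $U_r$ be the closed tube of radius $r$ around $\mathcal M$. Put

$$q(a,\nu)=\det(I-S_\nu),\qquad w(a+\nu)=\log p(a)-\tfrac12\log q(a,\nu).$$

For $y\in U_r$, the squared distance from $y$ has a unique nondegenerate minimum on $\mathcal M$. Locally in $y$, the Morse lemma with parameters gives

$$e^{\operatorname{dist}(y,\mathcal M)^2/2\sigma^2}\int e^{-\|y-x\|^2/2\sigma^2}\mu(\mathrm dx)=\sigma^k\int_{\mathbb R^k}e^{-\|u\|^2/2}A(y,\sigma u)\,\mathrm du,$$

up to an error that is exponentially small together with all its $y$-derivatives. Here $A$ is smooth, compactly supported in its second argument, and satisfies $A(y,0)=e^{w(y)}$.

Expand $A$ in $\sigma u$. The linear term integrates to zero. Taking logarithms and differentiating gives

$$R=\Pi+\sigma^2\nabla w+O(\sigma^4),\qquad \Pi\circ R=\Pi+\sigma^2V+O(\sigma^4),\tag{8}$$

both in $C^2(U_r)$, where $V(y)=P_T(\Pi y)\nabla w(y)$.

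When $a$ has velocity $\xi$ and $\nu$ is parallel, $a+\nu$ has velocity $(I-S_\nu)\xi$. Therefore

$$V(a+\nu)=(I-S_\nu)^{-1}\bigl(\nabla\log p(a)-\tfrac12\nabla^h\log q(a,\nu)\bigr).\tag{9}$$

Since $\log q=-\operatorname{tr}S_\nu+O(\|\nu\|^2)$, we obtain $\mathrm DV(a)n=P_T\nabla^2w(a)n=\Lambda_an$ for $n\in N_a$.

*Step 2: parts (a) and (b).* By (8),

$$\mathrm D(\Pi\circ R)(a)=P_T+\sigma^2\mathrm DV(a)+O(\sigma^4),\qquad J(a)=P_T+\sigma^2\nabla^2w(a)+O(\sigma^4).$$

This proves (a) for $m=0$. For $m\ge1$, we have $J^mg_T=g_T+O(\sigma^2\|g_T\|)$ and $J^mn=\sigma^2u+O(\sigma^4\|n\|)$, where $P_Tu=\Lambda_an$. Indeed, $u=\nabla^2w(a)n$ if $m=1$, and $u=\Lambda_an$ if $m\ge2$. Part (a) follows.

For $m=0$, the bound $\mathrm{St}_\sigma=O(\sigma^2)$ is immediate from (8). For $m\ge1$, choose $a$ and $n$ with $\Lambda_an\ne0$. Take $v=t\sigma^{-2}J^mn$, with $t>0$ small and fixed. Then

$$\Pi R(a+v)-\Pi R(a)\longrightarrow\Pi(a+tu)-a=t\Lambda_an+O(t^2)\ne0.$$

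This proves (b).

*Step 3: a consequence of small steering.* The isoparametric case of (c) follows from Theorem 1. Now suppose that $\mathrm{St}_\sigma=o(\sigma^2)$ along a sequence. We show that $\mu$ is isoparametric.

Fix $a$, and let $L_\sigma=F(a)N_a$. By (8), any limit of these subspaces consists of vectors $v$ with $\Pi(a+v)=a$ whenever $\|v\|<r$. Hence $L_\sigma\to N_a$, and $L_\sigma$ is the graph of a linear map $\Theta_\sigma:N_a\to T_a$ with $\Theta_\sigma\to0$. For $\|\nu\|\le r/2$, Eqs. (1) and (8) give, uniformly,

$$o(\sigma^2)=(I-S_\nu)^{-1}\Theta_\sigma\nu+\sigma^2\bigl(V(a+\nu)-V(a)\bigr)+O\bigl(\|\Theta_\sigma\|^2+\sigma^4\bigr).$$

Thus $\|\Theta_\sigma\|\le C\sigma^2+C\|\Theta_\sigma\|^2$, and so $\Theta_\sigma=O(\sigma^2)$. Pass to a subsequence with $\sigma^{-2}\Theta_\sigma\to\Theta$. Dividing by $\sigma^2$ and using (9), we obtain

$$\nabla^hq(a,\nu)=q(a,\nu)\,B_a\nu,\qquad B_a\nu:=2\bigl(\Theta\nu+S_\nu\nabla\log p(a)\bigr).\tag{10}$$

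Both sides are polynomials in $\nu$, so (10) holds on all of $N_a$.

*Step 4: comparison of degrees.* On an open dense subset of the normal bundle, the rank of $S_\nu$ is locally constant. Take $(a,\nu)$ in this subset, with rank $j$. For all nearby pairs $(a',\nu')$, the polynomial $s\mapsto q(a',s\nu')$ has degree exactly $j$. Hence $s\mapsto\nabla^hq(a,s\nu)$ has degree at most $j$.

The right side of (10), evaluated at $s\nu$, has degree $j+1$ unless $B_a\nu=0$. So $\nabla^hq=0$ on the dense subset, and thus everywhere. Therefore $\mathcal M$ has constant principal curvatures, and $B_a=0$ for every $a$.

If $m=0$, then $\Theta=0$, so $S_\nu\nabla\log p=0$ for all $\nu$. If $m\ge1$, part (b) forces $\Lambda\equiv0$, which gives the same identity because $\nabla^h\operatorname{tr}S_\nu=0$. By (F1), $\mathcal M$ lies in a sphere, so each point has an invertible shape operator. Hence $p$ is constant and $\mu$ is isoparametric. ∎
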